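\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Curse of Output Dimension:\\ Polynomial-Time Likelihood Estimation for Lipschitz Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider likelihood-free parameter estimation when each observation is a long vector. The usual unbiased likelihood estimators, on which ratio-free stochastic approximation relies, then have relative variance exponential in the dimension. We show that this cost can be avoided for every Lipschitz simulator observed with enough Gaussian noise. Let $Y=h(X;\theta)+\sigma Z$, where $X\in\R^n$ and $Z\in\R^m$ are standard Gaussian and $h$ is a black box that is $L$-Lipschitz in $X$. If $\sigma\ge CL\sqrt{\log((n+m)/\eps)}$, then $\widetilde O((n+m)^3/\eps^2)$ simulator calls give a positive, exactly unbiased likelihood estimator whose mean relative error, for data drawn from the model, is at most $\eps$. No further smoothness, convexity, density lower bound or warm start is needed. Guarantees for score estimation, global maximum likelihood and posterior density estimation follow. Conversely, no polynomial number of calls suffices once $L/\sigma\to\infty$, so the noise level is optimal up to the square root of a logarithm. The proof rests on a local-to-global principle: a slowly varying martingale of measures that starts at a Gaussian, and stays strongly log-concave at typical points, satisfies a weak Poincar\'e inequality.
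\end{abstract}

\section{Introduction}

Likelihood-free parameter estimation fits a stochastic system that can be simulated but whose output density $p(y;\theta)$ has no usable formula. Its two basic tasks are maximum likelihood estimation (MLE) and posterior density estimation (PDE).

\citet{li2024} start from unbiased Monte Carlo estimators $G_2$ of $p$ and $G_1$ of $\nabla_\theta p$. They remove the bias of the ratio $G_1/G_2$ by a nested multi-time-scale stochastic approximation. Their analysis assumes that the estimators have bounded second moments and that $p$ is bounded below, and their experiments with unbiased estimators have scalar observations. For a simulator with a ten-dimensional output they turn to a neural likelihood, whose bias is assumed to vanish. This leaves a basic question open. When can the likelihood of a general simulator with a high-dimensional output be computed at polynomial cost?

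We study this question for
\begin{equation}\label{model}
Y=h(X;\theta)+\sigma Z,\qquad X\sim N(0,I_n),\quad Z\sim N(0,I_m),
\end{equation}
with $X$ and $Z$ independent. The vector $X$ is the seed of the simulator, and $h$ can be evaluated at seeds of our choice. The two scalar examples of \citet{li2024} have this form. So do nonlinear state-space models with Gaussian measurement error, decoder-based generative models, and approximate Bayesian computation with a Gaussian kernel \citep{wilkinson2013}.

The obstacle is visible already for $h(x)=Lx$. The natural unbiased estimator is the $N(h(X'),\sigma^2I_m)$ density at $Y$, for a fresh seed $X'$. It satisfies
\begin{equation}\label{curse}
\E\big[G_2^2/p(Y)^2\big]=(1+L^2/\sigma^2)^n .
\end{equation}
By Jensen's inequality, an estimator obtained by integrating by parts in $Z$ is no better. The quantity \eqref{curse} is polynomial only if $\sigma\gtrsim L\sqrt{n/\log n}$, and removing the ratio bias does not reduce it. One can instead run a Markov chain on the seed. But the law of $X$ given $Y$ is then a non-log-concave measure with a potential that need not have a second derivative, and the standard mixing criteria do not apply.

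We prove that a Markov chain works nonetheless, for every $L$-Lipschitz simulator, as soon as $\sigma\gtrsim L\sqrt{\log(n+m)}$. At this noise level \eqref{curse} is $\exp(\Omega(n/\log n))$.

The main idea concerns how a posterior can become multimodal. Reveal the observation gradually. An existing mode can split, or a remote mode of negligible mass can grow. Splitting creates a shallow bottleneck, which is impossible if the potential is convex outside a set of very small mass. Growth is unlikely because posterior masses are martingales. Hence convexity is needed only at typical points, and these are distributed as the true seed. For a merely Lipschitz simulator we obtain this convexity after Gaussian smoothing, by an induction over scales.

Our contributions are the following.
\begin{itemize}
\item \textbf{A local-to-global principle.} Convexity at typical points along a martingale of measures implies a weak Poincar\'e inequality (Theorem~\ref{thm:local}). We deduce such an inequality, with constant $4$, for the seed of an arbitrary Lipschitz simulator (Theorem~\ref{thm:wpi}).
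\item \textbf{Likelihood-free inference at polynomial cost.} A derivative-free algorithm estimates the likelihood without bias and to relative error $\eps$ in $\widetilde O((n+m)^3/\eps^2)$ calls. It samples the seed given the output in $\widetilde O((n+m)^2)$ calls (Theorem~\ref{thm:main}). This gives guarantees for the score, MLE and PDE (Corollary~\ref{cor}).
\item \textbf{A nearly matching lower bound.} If $L/\sigma\to\infty$, every algorithm needs superpolynomially many calls, even to choose between two parameter values that the exact MLE separates (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} gives the assumptions and the algorithm, Section~\ref{sec:theory} the upper bounds, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Related Works}\label{sec:related}

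\textbf{Likelihood-free parameter estimation.} The generalized likelihood ratio method supplies unbiased estimators of a density and its gradient \citep{peng2018,peng2020}. The bias caused by taking their ratio or logarithm can be removed by a second time scale \citep{li2024}, by multilevel Monte Carlo \citep{he2022}, or by randomly truncated series \citep{moka2019,chopin2024}. All of these inherit the relative variance of the density estimator. Learned likelihoods and scores \citep{papamakarios2019,jiang2026} avoid that variance, but are only as accurate as the fitted network.

Running Markov chains on the seed is an established alternative \citep{graham2017,prangle2018}. Our algorithm is built from known parts: annealed importance sampling \citep{neal2001} and preconditioned Crank--Nicolson moves \citep{cotter2013}. \citet{wu2017} applied annealed importance sampling to decoder models of the form \eqref{model} and validated it empirically on simulated data. What is new here is the guarantee. We know of no earlier polynomial bound for general Lipschitz simulators with $\sigma/L$ polylogarithmic in the dimension.

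\textbf{Posterior sampling in high dimension.} Existing guarantees use additional structure. \citet{nickl2024} start Langevin dynamics inside a region of convexity, and \citet{bandeira2023} show that cold starts can fail. \citet{rebeschini2015} use spatial locality. \citet{bruna2024} assume a denoising oracle for the prior. \citet{xun2025} treat linear measurements of locally log-concave priors; like them, we anneal through noisier versions of the observation. In general, posterior sampling is cryptographically hard \citep{gupta2024}.

\textbf{Functional inequalities.} Weak Poincar\'e inequalities were developed by \citet{rockner2001}. The closest work to ours in method is \citet{huang2025}. They derive such inequalities from covariance bounds along stochastic localization \citep{eldan2013,chen2022}, use them to analyze annealing, and verify the bounds for spherical spin glasses. Our passage from the inequality to a sampler follows the same plan. Controlling a covariance through third moments is an idea of \citet{eldan2013}. Our induction is modeled on the multiscale Bakry--\'Emery criterion of \citet{bauerschmidt2021}, which requires Hessian bounds at all points. Theorem~\ref{thm:local} is what allows bounds at typical points only. Its intuition is related to the adiabatic following of Gibbs states in physics \citep{zdeborova2010}.

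\section{Problem Setting and Algorithm Design}\label{sec:setting}

Write $\gamma=N(0,I_n)$ and $D=n+m$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\widetilde O$ hides powers of $\log(D/\eps)$. The map $h:\R^n\times\Theta\to\R^m$ is measurable, $\Theta\subset\R^d$, and $\sigma$ is known. A call is one evaluation of $h$.

\subsection{Likelihood and Score Estimation}

The likelihood of one observation is
\[
p(y;\theta)=(2\pi\sigma^2)^{-m/2}\int e^{-|y-h(x;\theta)|^2/(2\sigma^2)}\,\gamma(dx).
\]
Our one structural condition allows a small set of exceptional seeds.

\begin{assumption}[at level $\eta$]\label{ass:lip}
For each $\theta$, the map $h(\cdot;\theta)$ is $L$-Lipschitz on a Borel set $\Omega_\theta$ with $\gamma(\Omega_\theta)\ge1-\eta$. Moreover $L\sqrt{\log(1/\eta)}\le c_0\sigma$, where $c_0=5\cdot10^{-6}$.
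\end{assumption}

The constant $L$ often does not grow with the dimension. Suppose that $h$ returns the trajectory of $w_i=F(w_{i-1},x_i)$, where $|F(w,x)-F(w',x')|\le a|w-w'|+b|x-x'|$ and $a<1$. Young's convolution inequality gives $L\le b/(1-a)$ for every horizon and every state dimension.

The exceptional set accommodates queues. Consider Lindley's recursion $w_i=(w_{i-1}+u(x_i))_+$ with $w_0=0$, where $u$ is $b$-Lipschitz and has negative mean. Outside an event of probability $\eta$, each $w_i$ is a maximum of partial sums of the last $O(\log(m/\eta))$ increments. Thus $L=O(b\log(m/\eta))$.

The next condition is used only for the score and for MLE.

\begin{assumption}\label{ass:theta}
The set $\Theta$ is compact and convex, and $h$ is continuously differentiable in $\theta$ with $\|\nabla_\theta h\|\le H$.
\end{assumption}

Under Assumption~\ref{ass:theta}, differentiation under the integral gives
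\begin{equation}\label{fisher}
\nabla_\theta\log p(y;\theta)=\E[S(X,y)\mid Y=y],\qquad S(x,y)=\sigma^{-2}\nabla_\theta h(x;\theta)^\top(y-h(x;\theta)).
\end{equation}

Algorithm~\ref{alg} has two time scales. On the slow one, an artificial noise vector $Z'$ is rotated into the residual. With $\varphi_k=k\pi/(2M)$, define
\begin{equation}\label{ell}
\ell_k(x)=-\frac12\Big|\sin\varphi_k\,\frac{y-h(x;\theta)}{\sigma}+\cos\varphi_k\,Z'\Big|^2,\qquad k=0,\dots,M.
\end{equation}
On the fast one, a Metropolis chain tracks the measure proportional to $e^{\ell_k}\gamma$. The algorithm makes $MN+1$ calls, each followed by $O(D)$ arithmetic operations.

\begin{algorithm}[h]
\caption{(Seed annealing)}\label{alg}
\begin{algorithmic}[1]
\State Input: observation $y$, parameter $\theta$, stages $M$, moves per stage $N$, step size $s$.
\State Draw $Z'\sim N(0,I_m)$ and $X_0\sim\gamma$. Set $w=-|Z'|^2/2$.
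\For{$k=1,\dots,M$}
\State Set $x=X_{k-1}$ and $w\leftarrow w+\ell_k(x)-\ell_{k-1}(x)$.
\For{$i=1,\dots,N$}
\State Draw $G\sim\gamma$ and propose $x'=\sqrt{1-s^2}\,x+sG$.
\State Set $x\leftarrow x'$ with probability $\frac12\min\{1,e^{\ell_k(x')-\ell_k(x)}\}$.
\EndFor
\State Set $X_k=x$.
\EndFor
\State Output: $X_M$ and $G_2=(2\pi\sigma^2)^{-m/2}e^w$. If a gradient is wanted, also $G_1=G_2\,S(X_M,y)$.
\end{algorithmic}
\end{algorithm}

The standard identity of \citet{neal2001} shows that the outputs are unbiased, as \citet{li2024} require.

\begin{proposition}\label{prop:unbiased}
For every $y$ and $\theta$, we have $G_2>0$ and $\E G_2=p(y;\theta)$. Under Assumption~\ref{ass:theta}, also $\E G_1=\nabla_\theta p(y;\theta)$.
\end{proposition}

\subsection{Maximum Likelihood and Posterior Density Estimation}

Given independent observations $Y_1,\dots,Y_T$, let
\[
p_T(\theta)=\prod_{t=1}^Tp(Y_t;\theta),\qquad \hat p_T(\theta)=\prod_{t=1}^TG_2(Y_t,\theta).
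\]
The runs of Algorithm~\ref{alg} use independent random numbers for different $t$ and common random numbers for different $\theta$. For MLE we maximize $\hat p_T$ over a net of $\Theta$. For PDE with prior $\pi$ we use the probability measure $\hat\pi\propto\hat p_T\,\pi$. Its unnormalized density can be evaluated at any $\theta$ with $T$ runs.

\section{Theoretical Results}\label{sec:theory}

Let $\mathcal F$ be the set of functions in the Sobolev space $H^1(\gamma)$ with values in $[0,1]$. Let $\nu$ be a probability measure whose density with respect to $\gamma$ is bounded away from zero and infinity. Write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Define
\[
\Delta_K(\nu)=\sup_{f\in\mathcal F}\big\{\Var_\nu f-K\|\nabla f\|_\nu^2\big\}\in[0,\tfrac14].
\]
A small value of $\Delta_K(\nu)$ is a weak Poincar\'e inequality with constant $K$. It permits bottlenecks only if they cut off little mass.

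\subsection{From Typical Convexity to Global Mixing}

Call $\nu$ \emph{smooth} if $\nu\propto e^\psi\gamma$, where $\psi$ and all its derivatives exist and are bounded. For such a measure set
\[
\zeta_\delta(\nu)=\big\|(\lambda_{\max}(\nabla^2\psi)-\delta)_+\big\|_\nu .
\]
This measures, in mean square, the failure of $(1-\delta)$-strong log-concavity.

\begin{theorem}[Local-to-global principle]\label{thm:local}
Let $0<\delta\le\frac14$, $\xi>0$ and $M\ge1$. Let $\nu_0=\gamma,\nu_1,\dots,\nu_M$ be random smooth measures adapted to a filtration, such that $\nu_k(f)$ is a martingale for every bounded measurable $f$. Suppose that for every $1\le k\le M$, each of the two conditions
\[
\zeta_\delta(\nu_k)\le\delta\xi,\qquad \tfrac12\nu_{k-1}\le\nu_k\le2\nu_{k-1}
\]
fails with probability at most $q$. Then, with $K=(1-2\delta)^{-2}$,
\[
\E\,\Delta_K(\nu_M)\le M(812\,\xi+q).
\]
\end{theorem}

The statement has no dependence on the dimension. The martingale property is essential. A mixture of two distant Gaussians is strongly log-concave at nearly all of its points, whatever the weights, and yet it has a severe bottleneck when the weights are equal.

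\subsection{A Weak Poincar\'e Inequality for Lipschitz Simulators}

In this subsection $\sigma=1$ and $\theta$ is suppressed. Let $\mathcal H(L)$ be the class of $L$-Lipschitz maps $h:\R^n\to\R^m$ with $|h|\le\sqrt D$. The bound on $|h|$ is a convenience and is removed in the proof of Theorem~\ref{thm:main}. The law of $X$ given $Y=y$ is
\[
\mu_{h,y}(dx)\propto\exp\big(\langle y,h(x)\rangle-\tfrac12|h(x)|^2\big)\gamma(dx).
\]
Whenever we write $\E\,\Delta_K(\mu_{h,Y})$, the observation is $Y=h(X)+Z$ for the same $h$.

\begin{theorem}\label{thm:wpi}
There is a universal $\eta_0>0$ with the following property. If $0<\eta\le\min\{\eta_0,1/D\}$ and $L\sqrt{\log(1/\eta)}\le c_0$, then every $h\in\mathcal H(L)$ satisfies
\[
\E\,\Delta_4(\mu_{h,Y})\le\eta .
\]
\end{theorem}

The proof splits the seed as $X=\sqrt{1-r^2}\,B+rG$ with $r=1/20$, and has three steps.
(i) \emph{Fine scale.} Given $B$, the problem for $G$ is of the same type with Lipschitz constant $rL$, so the inequality holds by induction.
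(ii) \emph{Typical convexity.} That inequality and matrix concentration show that the conditional covariance of $G$ rarely exceeds the identity by much. This is convexity of the potential of $B$ at typical points.
(iii) \emph{Coarse scale.} Theorem~\ref{thm:local} gives the inequality for $B$, and the two scales are combined.

\subsection{Simulation Cost}

\begin{theorem}[Main theorem]\label{thm:main}
There is a universal $C_0$ with the following property. For $\eps\in(0,1)$ put
\[
\eta=(\eps/D)^{C_0},\qquad\Lambda=\log(1/\eta),\qquad D_*=D+\Lambda .
\]
Let Assumption~\ref{ass:lip} hold at level $\eta$, and let $(X,Y)$ follow \eqref{model}. Run Algorithm~\ref{alg} on $(Y,\theta)$ with $s=D_*^{-1/2}$ and $N=\lceil80D_*\Lambda\rceil$.
\begin{enumerate}
\item[(a)] If $M=\lceil(100D_*/\eps)^2\rceil$, which costs $\widetilde O(D^3/\eps^2)$ calls, then
\[
\E\Big|\frac{G_2}{p(Y;\theta)}-1\Big|\le\eps .
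\]
\item[(b)] For this $M$, and also for $M=\lceil24D_*\rceil$, the laws of $(X_M,Y)$ and $(X,Y)$ are within total variation distance $\eps$. The second choice costs $\widetilde O(D^2)$ calls.
\end{enumerate}
\end{theorem}

The guarantee is an average over $Y\sim p(\cdot;\theta)$, whereas inference also evaluates the likelihood at wrong parameter values. A change of measure shows that errors at those values do no harm. Below, ``at accuracy $\eps'$'' means that the hypotheses and tuning of Theorem~\ref{thm:main} hold with $\eps'$ in place of $\eps$. Parts (ii) and (iii) use the $M$ of Theorem~\ref{thm:main}(a).

\begin{corollary}\label{cor}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] \emph{Score.} Let Assumption~\ref{ass:theta} hold and $Y\sim p(\cdot;\theta)$. At accuracy $\eps$, with either choice of $M$, the ratio $G_1/G_2=S(X_M,Y)$ can be coupled to equal, with probability at least $1-\eps$, a variable $S^*$ satisfying
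\[
\E[S^*\mid Y]=\nabla_\theta\log p(Y;\theta),\qquad\E|S^*|^2\le dH^2/\sigma^2 .
\]
\item[(ii)] \emph{MLE.} Let Assumption~\ref{ass:theta} hold, and let the data come from some $\theta_0\in\Theta$. Let $\Theta_0\subset\Theta$ be a net of $J$ points with mesh $c\eps\sigma/(HT\sqrt D)$. At accuracy $\eps/(4JT)$, a maximizer $\hat\theta$ of $\hat p_T$ on $\Theta_0$ satisfies
\[
\E\big[p_T(\hat\theta)/\textstyle\max_\Theta p_T\big]\ge1-\eps .
\]
\item[(iii)] \emph{PDE.} Let $\theta$ be drawn from any prior $\pi$, and the data from $p(\cdot;\theta)$. At accuracy $\eps/T$,
\[
\E\,\TV\big(\hat\pi,\ \pi(\cdot\mid Y_1,\dots,Y_T)\big)\le\eps .
\]
\end{enumerate}
\end{corollary}

For fixed $d$, part (ii) finds a global approximate maximizer at a cost polynomial in $D$, $T$, $1/\eps$ and $H\operatorname{diam}(\Theta)/\sigma$. It needs no concavity of the log-likelihood. Part (iii) concerns the true posterior, with no variational family. Neither part assumes a lower bound on the density.

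\section{Extension: A Lower Bound at Low Noise}\label{sec:lower}

The noise condition cannot be weakened by more than its logarithmic factor. The hard simulators are random projections of the spiked tensor model of \citet{montanari2014}. The bound is unconditional: the algorithm may be randomized and adaptive, and its computation between calls is unrestricted.

\begin{theorem}\label{thm:lower}
There are universal integers $C_1,C_2,n_0$ with the following property. Let $k\ge1$, $n\ge n_0$, $m=C_1k^2n$, $\sigma=1$ and $\Theta=\{0,1\}$. Consider any algorithm that receives one observation, makes at most
\[
\frac{(n/k)^{k/4}}{50\sqrt m}
\]
calls, and guesses $\theta$. There is a simulator, $C_2k^2$-Lipschitz in $x$, on which the exact MLE errs with probability at most $0.01$ and the algorithm errs with probability at least $0.4$. Both probabilities are for $\theta$ uniform on $\{0,1\}$.
\end{theorem}

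If $L/\sigma\to\infty$ with $n$, we may let $k\to\infty$ slowly, and the bound exceeds every polynomial in $D$. By Corollary~\ref{cor}(iii), in contrast, polynomially many calls come within $0.01$ of the error probability of the exact MLE when $L/\sigma\le c/\sqrt{\log D}$.

\section{Conclusion}\label{sec:conclusion}

For Lipschitz simulators with Gaussian observation noise, whether the likelihood can be estimated at polynomial cost is decided by the ratio $L/\sigma$, up to a factor $\sqrt{\log D}$. We do not know whether this factor can be removed. The upper bounds hold on average over data from the model. They do not cover strongly misspecified data, or noise-free outputs such as those in the restaurant example of \citet{li2024}. The constants and exponents are not optimized, and we report no numerical experiments. Theorem~\ref{thm:local} uses nothing about simulators and may apply to other Bayesian models.

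\appendix
\section*{\Large Appendix}

\section{Proof of the Local-to-Global Principle}

The first lemma says that typical convexity makes every function close to one with almost no gradient.

\begin{lemma}\label{lem:flow}
Let $\nu$ be smooth, $0<\delta\le\frac14$, $\xi>0$ and $\zeta_\delta(\nu)\le\delta\xi$. For every $f\in\mathcal F$ there is $u\in\mathcal F$ with $\|\nabla u\|_\nu\le\xi$ and
\[
\|f-u\|_\nu^2\le\Var_\nu f-\Var_\nu u\le(1-2\delta)^{-2}\|\nabla f\|_\nu^2 .
\]
\end{lemma}

\begin{proof}
Write $\nu\propto e^{-V}dx$ with $V=|x|^2/2-\psi$, and put $\zeta=\zeta_\delta(\nu)$. Let $\mathcal Au=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$ be the Langevin generator and $P_t$ its self-adjoint Markov semigroup \citep{bakry2014}.

First let $u$ be smooth and compactly supported, with $|u|\le1$. Put
\[
a=\|\mathcal Au\|_\nu,\qquad b^2=\nu(\|\nabla^2u\|_{HS}^2),\qquad g^2=\nu(|\nabla u|^4).
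\]
Integration by parts gives
\[
g^2=-\int u\,\big(|\nabla u|^2\mathcal Au+2\langle\nabla u,\nabla^2u\,\nabla u\rangle\big)d\nu\le g(a+2b).
\]
The integrated Bochner identity and the Cauchy--Schwarz inequality give
\[
a^2=b^2+\int\langle\nabla u,\nabla^2V\,\nabla u\rangle\,d\nu\ge b^2+(1-\delta)\|\nabla u\|_\nu^2-\zeta g .
\]
Hence $(1-\delta)\|\nabla u\|_\nu^2\le a^2+\zeta a+2\zeta b-b^2\le(a+\zeta)^2$. In particular,
\begin{equation}\label{bochner}
(1-\delta)\|\nabla u\|_\nu\le\|\mathcal Au\|_\nu+\delta\xi .
\end{equation}

For $t>0$ the function $u_t=P_tf$ is smooth, takes values in $[0,1]$, and lies in the domain of $\mathcal A$. Multiply it by a standard cutoff $\chi(x/j)$. Since $\nabla V\in L^2(\nu)$, the products converge to $u_t$ in the graph norm of $\mathcal A$ as $j\to\infty$. So \eqref{bochner} holds for $u_t$.

As long as $\|\nabla u_t\|_\nu>\xi$, we therefore have $\|\mathcal Au_t\|_\nu\ge(1-2\delta)\|\nabla u_t\|_\nu$, and
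\[
\frac{d}{dt}\|\nabla u_t\|_\nu^2=-2\|\mathcal Au_t\|_\nu^2\le-2(1-2\delta)^2\|\nabla u_t\|_\nu^2=(1-2\delta)^2\frac d{dt}\Var_\nu u_t .
\]
Thus the first time $t\ge0$ with $\|\nabla u_t\|_\nu\le\xi$ is finite. Let $u=u_t$ at that time. Integrating the last display gives the second inequality of the lemma. The first follows from the spectral theorem, because $(1-z)^2\le1-z^2$ on $[0,1]$ and $\nu(u)=\nu(f)$.
\end{proof}

Define the \emph{trapped mass}
\[
\Psi(\nu)=\sup\Big\{\min_{z\in\R}\nu(|f-z|):\ f\in\mathcal F,\ \|\nabla f\|_\nu\le\xi\Big\}.
\]
The minimum is attained at any median of $f$. In particular it equals $\nu(f)$ if $f$ vanishes on a set of measure at least $\frac12$. The next lemma bounds $\Psi$ near $\nu$ by a linear functional, which is what a martingale preserves.

\begin{lemma}\label{lem:linear}
Under the hypotheses of Lemma~\ref{lem:flow}, suppose that $\Psi(\nu)\le\frac1{16}$. There is $\phi\in\mathcal F$ with $\nu(\phi)\le\Psi(\nu)$ such that every probability measure $\nu'$ with $\frac12\nu\le\nu'\le2\nu$ satisfies
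\[
\Psi(\nu')\le\nu'(\phi)+202\,\xi .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:flow} and the triangle inequality give
\begin{equation}\label{flat}
\min_z\nu(|f-z|)\le\Psi(\nu)+2\|\nabla f\|_\nu\qquad\text{for all }f\in\mathcal F .
\end{equation}
For $f\in\mathcal F$ with $\|\nabla f\|_\nu\le2\xi$, let $z_f$ be a $\nu$-median of $f$ and put $\bar f=(|f-z_f|-64\xi)_+$. Apply \eqref{flat} to the two functions $\min\{1,(f-z_f)_\pm/(64\xi)\}$. Each has median zero and gradient norm at most $\frac1{32}$, so each has mean at most $\frac18$. Therefore
\begin{equation}\label{support}
\nu(\bar f>0)\le\tfrac14 .
\end{equation}

Choose $f_0\in\mathcal F$ with $\|\nabla f_0\|_\nu\le\xi$ and $\nu(|f_0-z_{f_0}|)\ge\Psi(\nu)-\xi$. Set $\phi=\bar f_0$. Then
\[
\Psi(\nu)-65\xi\le\nu(\phi)\le\Psi(\nu).
\]

Now let $f\in\mathcal F$ satisfy $\|\nabla f\|_{\nu'}\le\xi$, so that $\|\nabla f\|_\nu\le\sqrt2\,\xi$. Put $u=\max\{\phi,\bar f\}$. By \eqref{support}, $u$ vanishes on a set of $\nu$-measure at least $\frac12$. Also $\|\nabla u\|_\nu\le\sqrt3\,\xi$. So \eqref{flat} gives $\nu(u)\le\Psi(\nu)+4\xi$, and hence $\nu(u-\phi)\le69\xi$. Since $u-\phi\ge0$,
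\[
\nu'(|f-z_f|)\le64\xi+\nu'(u)\le64\xi+\nu'(\phi)+2\nu(u-\phi)\le\nu'(\phi)+202\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
All the suprema above can be restricted to one countable subset of $\mathcal F$ that is dense in $H^1(\gamma)$. For $\Psi$, first scale $f$ slightly to make the constraint strict. So these quantities are measurable, and $\phi$ can be chosen measurably.

Let $\mathcal G_k$ be the filtration and put $U_k=\min\{\Psi(\nu_k),\frac1{16}\}$. The Gaussian Poincar\'e inequality gives $U_0\le\xi$, and $\zeta_\delta(\nu_0)=0$. Let $F_{k+1}$ be the event that $\frac12\nu_k\le\nu_{k+1}\le2\nu_k$.

If $\Psi(\nu_k)>\frac1{16}$, then $U_{k+1}\le U_k$. If $\Psi(\nu_k)\le\frac1{16}$ and $\zeta_\delta(\nu_k)\le\delta\xi$, Lemma~\ref{lem:linear} provides a $\mathcal G_k$-measurable function $\phi$. The martingale property then gives
\[
\E[U_{k+1}\mathbf 1_{F_{k+1}}\mid\mathcal G_k]\le\E[\nu_{k+1}(\phi)\mid\mathcal G_k]+202\xi=\nu_k(\phi)+202\xi\le U_k+202\xi .
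\]
Accounting for the two failure events, we get $\E U_{k+1}\le\E U_k+202\xi+q/8$.

Suppose that $\zeta_\delta(\nu_M)\le\delta\xi$. For $f\in\mathcal F$, the function $u$ of Lemma~\ref{lem:flow} satisfies
\[
\Var_{\nu_M}f-K\|\nabla f\|_{\nu_M}^2\le\Var_{\nu_M}u\le\min_z\nu_M(|u-z|)\le\Psi(\nu_M).
\]
Since $\Delta_K\le\frac14$, it follows that $\Delta_K(\nu_M)\le4U_M$ on this event. Hence
\[
\E\,\Delta_K(\nu_M)\le4\xi+M(808\xi+q/2)+q/4\le M(812\xi+q).\qedhere
\]
\end{proof}

\section{Proof of the Weak Poincar\'e Inequality}

We use two standard tail bounds. For $G\sim N(0,I_j)$ and $z\ge0$,
\begin{equation}\label{gauss}
P(|G|>\sqrt j+z)\le e^{-z^2/2}.
\end{equation}
For a centered Gaussian symmetric $n\times n$ matrix $W$, Theorem 4.1 of \citet{tropp2012} states that
\begin{equation}\label{tropp}
P(\|W\|\ge z)\le2n\exp\big(-z^2/(2\|\E W^2\|)\big).
\end{equation}

The induction starts from a special case of the perturbation theorem of \citet{aida1994}.

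\begin{lemma}\label{lem:base}
If $\mu\propto e^\psi\gamma$, where $\psi$ is bounded and $\frac12$-Lipschitz, then $\Delta_2(\mu)=0$.
\end{lemma}

\begin{proof}
Normalize $\psi$ so that $\mu=e^\psi\gamma$. Given $f$, choose $z$ so that $(f-z)e^{\psi/2}$ has $\gamma$-mean zero. The Gaussian Poincar\'e inequality gives $\|f-z\|_\mu\le\|\nabla f\|_\mu+\frac14\|f-z\|_\mu$. Hence $\Var_\mu f\le\frac{16}9\|\nabla f\|_\mu^2$.
\end{proof}

A Poincar\'e constant of $4$ bounds the conditional covariance only by $4I$. The next lemma improves this to nearly $I$.

\begin{lemma}\label{lem:cov}
Let $L\le1$, $h\in\mathcal H(L)$ and $\E\,\Delta_4(\mu_{h,Y})\le\omega$. Let $\Sigma(y)$ be the covariance matrix of $\mu_{h,y}$. For every $z\ge0$,
\[
\Big(\E\big(\|\Sigma(Y)\|-1-26Lz\big)_+^2\Big)^{1/2}\le CD^2\big(e^{-z^2/8}+\omega^{1/4}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative of $\Sigma$.} Fix $y$. Write $\mu=\mu_{h,y}$, $\beta=\Delta_4(\mu)^{1/4}$, $\bar x=x-\mu(x)$ and $\bar h=h-\mu(h)$. Put $R=2\sqrt D+2\mu(|x|^4)^{1/4}$. Then $|\bar h|\le R$ and $\|\bar x\|_{L^4(\mu)}\le R$.

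Let $f\in H^1(\gamma)\cap L^4(\gamma)$. Truncating $f$ to $[-a,a]$ changes it pointwise by at most $f^2/a$. So
\[
\sd_\mu f\le2\|\nabla f\|_\mu+2a\beta^2+\|f\|_{L^4(\mu)}^2/a .
\]
Taking $a=\|f\|_{L^4(\mu)}/\beta$, or $a\to\infty$ if $\beta=0$, gives
\begin{equation}\label{l4}
\sd_\mu f\le2\|\nabla f\|_\mu+3\beta\|f\|_{L^4(\mu)} .
\end{equation}
Applied to linear functions of $\bar x$ and of $\bar h$, this yields
\[
\|\Sigma\|^{1/2}\le2+3\beta R,\qquad\|\Cov_\mu h\|^{1/2}\le2L+3\beta R .
\]

Next let $F=\bar h^\top A\bar x$, where $A$ is an $m\times n$ matrix with $\|A\|_{HS}=1$. Its gradient is $\nabla h^\top A\bar x+A^\top\bar h$, so
\[
\|\nabla F\|_\mu\le L\|\Sigma\|^{1/2}+\|\Cov_\mu h\|^{1/2}\le4L+6\beta R .
\]
Since $\|F\|_{L^4(\mu)}\le R^2$, \eqref{l4} gives $\sd_\mu F\le8L+15\beta R^2$.

The map $\Sigma$ is smooth, with $\partial_{y_i}\Sigma=\mu(\bar h_i\,\bar x\bar x^\top)$. Put $v(y)=\|\sum_i(\partial_{y_i}\Sigma)^2\|^{1/2}$. By duality and the Cauchy--Schwarz inequality,
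\begin{equation}\label{third}
v(y)=\sup_{|u|=1,\ \|A\|_{HS}=1}\mu\big(\langle u,\bar x\rangle\,\bar h^\top A\bar x\big)\le(2+3\beta R)(8L+15\beta R^2)\le16L+99\beta R^3 .
\end{equation}
The average of $\mu_{h,Y}$ is $\gamma$, so $\E R^{12}\le CD^6$. Therefore
\begin{equation}\label{remainder}
\E[\beta^2R^6]\le C\omega^{1/2}D^3 .
\end{equation}

\emph{Step 2: concentration.} We use the rotation argument of Maurey and Pisier \citep{pisier1986}. Let $(X',Z')$ be an independent copy of $(X,Z)$. For $0\le\varphi\le\pi/2$ put
\[
(X_\varphi,Z_\varphi)=(X,Z)\sin\varphi+(X',Z')\cos\varphi,\qquad Y_\varphi=h(X_\varphi)+Z_\varphi .
\]
The pair $(X_\varphi,Z_\varphi)$ and its derivative in $\varphi$ are independent standard Gaussian vectors. By the theorems of Rademacher and Fubini, almost surely $h$ is differentiable at $X_\varphi$ for almost every $\varphi$. Hence
\[
\Sigma(Y)-\Sigma(Y_0)=\int_0^{\pi/2}W_\varphi\,d\varphi,\qquad W_\varphi=\sum_i\dot Y_{\varphi,i}\,\partial_{y_i}\Sigma(Y_\varphi).
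\]
Given $(X_\varphi,Z_\varphi)$, the vector $\dot Y_\varphi$ is centered Gaussian with covariance $I+\nabla h\nabla h^\top\preceq2I$. So $W_\varphi$ is conditionally a centered Gaussian matrix, and its conditional second moment has norm at most $2v(Y_\varphi)^2$.

By \eqref{tropp} we can write $\|W_\varphi\|=v(Y_\varphi)\,\Gamma$, where $\Gamma$ has conditional tails $P(\Gamma\ge z)\le2ne^{-z^2/4}$. Integrating, the conditional mean of $(\Gamma-z)_+^2$ is at most $8ne^{-z^2/4}$ for every $z\ge0$. By \eqref{third},
\[
(\|W_\varphi\|-16Lz)_+\le16L(\Gamma-z)_++99\beta R^3\,\Gamma ,
\]
with $\beta$ and $R$ evaluated at $Y_\varphi$. By \eqref{remainder}, the $L^2$ norm of the right side is at most $CD^2(e^{-z^2/8}+\omega^{1/4})$.

Finally, $Y_0$ is independent of $(X,Z)$, and $\E\,\Sigma(Y_0)\preceq\Cov X=I$. Since $8\pi<26$,
\[
(\|\Sigma(Y)\|-1-26Lz)_+\le\int_0^{\pi/2}\E\big[(\|W_\varphi\|-16Lz)_+\mid X,Z\big]\,d\varphi .
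\]
Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}[One scale]\label{lem:step}
There is a universal $\eta_0\in(0,\frac1{32}]$ with the following property. Let $r=\frac1{20}$, $0<\delta\le\frac14$ and $K\le4$. Suppose that
\[
0<\eta\le\min\{\eta_0,\delta,1/D\},\qquad5720\,L\sqrt{\log(1/\eta)}\le\delta .
\]
If $\E\,\Delta_K(\mu_{h,Y})\le\eta^{60}$ for all $h\in\mathcal H(rL)$, then $\E\,\Delta_{Ke^{7\delta}}(\mu_{h,Y})\le\eta$ for all $h\in\mathcal H(L)$.
\end{lemma}

\begin{proof}
Let $h\in\mathcal H(L)$. Write $X=aB+rG$, where $a=\sqrt{1-r^2}$ and $B,G\sim\gamma$ are independent. Let $(Z_t)$ be an independent Brownian motion in $\R^m$, and put $Y_t=th(X)+Z_t$ for $0\le t\le1$. We may take $Y=Y_1$.

Given this process up to time $t$, the pair $(B,G)$ has a density proportional to $e^{\psi_t(ab+rg)}$ with respect to $\gamma\otimes\gamma$, where $\psi_t=\langle Y_t,h\rangle-t|h|^2/2$. Let $\nu_t$ be the conditional law of $B$:
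\[
\nu_t\propto e^{u_t}\gamma,\qquad u_t(b)=\log\int e^{\psi_t(ab+rg)}\gamma(dg).
\]
These measures form a martingale with $\nu_0=\gamma$. They are smooth, because $\psi_t$ is bounded and is smoothed by a Gaussian kernel. Differentiating the kernel twice gives
\begin{equation}\label{hessian}
\nabla^2u_t(b)=\frac{a^2}{r^2}\big(\Sigma_t(b)-I\big),\qquad\Sigma_t(b)=\Cov(G\mid B=b,Y_t).
\end{equation}

\emph{Step 1: typical convexity.} Given $B=b$, the pair $(G,Y_t/\sqrt t)$ follows model \eqref{model} with unit noise and simulator $g\mapsto\sqrt t\,h(ab+rg)$. This simulator belongs to $\mathcal H(rL)$. Apply Lemma~\ref{lem:cov} to it, with $\omega=\eta^{60}$ and $z=11\sqrt{\log(1/\eta)}$. Our hypothesis says that $26\,rLz\le\delta r^2$. So, putting $\Xi_t(b)=(\|\Sigma_t(b)\|-1-\delta r^2)_+$, we obtain
\begin{equation}\label{xi}
\E\,\nu_t(\Xi_t^2)=\E\,\Xi_t(B)^2\le CD^4\eta^{30}\le C\eta^{26}.
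\end{equation}
By \eqref{hessian}, $\zeta_\delta(\nu_t)\le r^{-2}\|\Xi_t\|_{\nu_t}$. Take $\xi=\eta^8$. Markov's inequality and $\delta\ge\eta$ give
\[
P(\zeta_\delta(\nu_t)>\delta\xi)\le C\eta^8 .
\]

\emph{Step 2: the coarse scale.} Let $M=\lceil\eta^{-6}\rceil$. For two consecutive times $t=(k-1)/M$ and $t'=k/M$,
\[
\sup_x|\psi_{t'}(x)-\psi_t(x)|\le\sqrt D\,|Z_{t'}-Z_t|+\frac{3D}{2M}.
\]
If the right side is at most $\frac13$, then $\frac12\nu_t\le\nu_{t'}\le2\nu_t$, since $e^{2/3}<2$. By Markov's inequality for the fourth moment, this fails with probability at most $CD^4/M^2\le C\eta^8$. Theorem~\ref{thm:local} now gives, with $K_1=(1-2\delta)^{-2}$,
\begin{equation}\label{coarse}
\E\,\Delta_{K_1}(\nu_1)\le CM\eta^8\le C\eta^2 .
\end{equation}
Here and below, $\nu_1$ is the measure at time $t=1$.

\emph{Step 3: combining the scales.} Fix $Y$, write $\mu=\mu_{h,Y}$, and let $f\in\mathcal F$. Let $F(b)$ and $V(b)$ be the mean and variance of $f(X)$ given $B=b$ and $Y$. Let $\Delta(b)$ be the value of $\Delta_K$ for the law of $G$ given $B=b$ and $Y$. By hypothesis, $\E\,\nu_1(\Delta)\le\eta^{60}$. Applying the definition of $\Delta_K$ to $g\mapsto f(ab+rg)$ and integrating gives
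\[
\nu_1(V)\le Kr^2\|\nabla f\|_\mu^2+\nu_1(\Delta).
\]
Differentiating the Gaussian kernel gives $\nabla F(b)=(a/r)\Cov(f(X),G\mid B=b,Y)$. Thus $F\in\mathcal F$. Since $V\le1$,
\[
|\nabla F|^2\le\frac{a^2}{r^2}\|\Sigma_1\|V\le\frac{a^2}{r^2}\big((1+\delta)V+\Xi_1\big).
\]
Put $K_2=(1+\delta)K_1$, and note that $1\le K_2\le e^{7\delta}$. Using $a^2+r^2=1$,
\begin{align*}
\Var_\mu f&=\nu_1(V)+\Var_{\nu_1}F\le\nu_1(V)+K_1\|\nabla F\|_{\nu_1}^2+\Delta_{K_1}(\nu_1)\\
&\le K_2r^{-2}\nu_1(V+\Xi_1)+\Delta_{K_1}(\nu_1)\\
&\le KK_2\|\nabla f\|_\mu^2+K_2r^{-2}\nu_1(\Delta+\Xi_1)+\Delta_{K_1}(\nu_1).
\end{align*}
The last two terms do not depend on $f$. By \eqref{xi} and \eqref{coarse}, their expectation is at most $C\eta^2$. This is at most $\eta$ if $\eta_0\le1/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
We may assume $L>0$. For $j\ge0$ put
\[
L_j=20^{-j}L,\qquad\eta_j=\eta^{60^j},\qquad\delta_j=2^{-j-5}.
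\]
Then $\eta_j\le\min\{\eta_0,\delta_j,1/D\}$. Since $\sqrt{60}/20<\frac12$ and $5720\,c_0<\frac1{32}$, we also have $5720L_j\sqrt{\log(1/\eta_j)}\le\delta_j$. So the numerical hypotheses of Lemma~\ref{lem:step} hold at every level.

For $h\in\mathcal H(L_j)$, the function $\langle Y,h\rangle-|h|^2/2$ has Lipschitz constant at most $L_j(|Z|+2\sqrt D)$. Lemma~\ref{lem:base} and \eqref{gauss} give, for all large $j$,
\[
\E\,\Delta_2(\mu_{h,Y})\le\exp\Big(-\frac12\Big(\frac{20^j}{2L}-3\sqrt D\Big)^2\Big)\le\eta_j .
\]
The last inequality holds because $400>60$. Fix one such $j$, and apply Lemma~\ref{lem:step} at the levels $j-1,\dots,0$. The constant never exceeds $2\exp(7\sum_i\delta_i)=2e^{7/16}<4$.
\end{proof}

\section{Proof of the Simulation Cost}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
Condition on $Z'$. The proposal is reversible for $\gamma$, so the moves of stage $k$ preserve the measure $e^{\ell_k}\gamma$. By induction, after stage $k$ we have $\E[e^wf(X_k)]=\gamma(e^{\ell_k}f)$ whenever the right side converges absolutely. Take $k=M$, and $f=1$ or $f=S(\cdot,y)$.
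\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a quantity \emph{negligible} if it is at most $C(D_*/\eps)^C\eta^{1/4}$, with $C$ independent of $C_0$. We have $D_*\le(1+C_0)D/\eps$ and $D/\eps\ge2$. So for large $C_0$, any fixed number of negligible terms sum to at most $\eps/4$. We also take $C_0$ so large that $\eta\le\min\{\eta_0,1/D\}$.

The chain depends on $y$ and $h$ only through $(y-h)/\sigma$. We may therefore assume $\sigma=1$, and translate $y$ and $h$ together.

\emph{Step 1: one stage.} Suppose first that $h\in\mathcal H(L)$. Put $h_k=\sin\varphi_k\,h$ and $Y^{(k)}=\sin\varphi_k\,Y+\cos\varphi_k\,Z'$. Then $Y^{(k)}-h_k(X)$ is standard Gaussian and independent of $X$. The target of stage $k$ is $\mu_k=\mu_{h_k,Y^{(k)}}$. Thus $\E\mu_k=\gamma$, and Theorem~\ref{thm:wpi} gives $\E\,\Delta_4(\mu_k)\le\eta$.

Let $Q$ be the proposal kernel and $P_k$ the kernel of one move. For $x\sim\mu_k$ and $x'\sim Q(x,\cdot)$, let $\beta_k$ be the probability, given $(Y,Z')$, that $\ell_k(x')-\ell_k(x)<-\log2$. After averaging over $(Y,Z')$, this difference has the law of $\langle Z,v\rangle-|v|^2/2$. Here $v=h_k(x')-h_k(x)$, $x\sim\gamma$, and $Z$ is an independent standard Gaussian vector.

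The vector $x'-x$ is centered Gaussian with covariance at most $2s^2I$. By \eqref{gauss}, with probability at least $1-\eta$,
\[
|v|\le L\sqrt2\,s\,(\sqrt n+\sqrt{2\Lambda})\le\sqrt6\,L .
\]
Also $\langle Z,v\rangle\ge-|v|\sqrt{2\Lambda}$ with probability at least $1-\eta$. Since $L\sqrt\Lambda\le c_0$, we conclude that $\E\beta_k\le2\eta$.

Now fix $(Y,Z')$ and a measurable $f$ with values in $[0,1]$. Put
\[
u=Qf,\qquad e(x)=\int(f(x')-f(x))^2\,Q(x,dx').
\]
Then $(u-f)^2\le e$. The formula $\nabla u(x)=s^{-1}\sqrt{1-s^2}\,\E[G(f(x')-f(x))]$ gives $|\nabla u|^2\le D_*e$, so $u\in\mathcal F$. Let $\mathcal D(f)=\langle f,(I-P_k)f\rangle_{\mu_k}$. Outside the event defining $\beta_k$, a proposal is accepted with probability at least $\frac14$. Hence $\mu_k(e)\le8\mathcal D(f)+\beta_k$, and
\[
\Var_{\mu_k}f\le2\Var_{\mu_k}u+2\mu_k(e)\le80D_*\mathcal D(f)+\rho_k,\qquad\rho_k=10D_*\beta_k+2\Delta_4(\mu_k).
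\]
The kernel $P_k$ is lazy and reversible, so $\Var_{\mu_k}f-\Var_{\mu_k}P_kf\ge\mathcal D(f)$. Iterating these two inequalities yields
\begin{equation}\label{mix}
\Var_{\mu_k}(P_k^Nf)\le e^{-N/(80D_*)}+\rho_k\le\eta+\rho_k=:\tau_k^2 .
\end{equation}
Put $\tau=\sum_{k=1}^M\tau_k$. Then $\E\tau\le5M\sqrt{D_*\eta}$.

\emph{Step 2: all stages.} Let $\mathcal E$ be the event $|Y|+|Z'|\le4.5\sqrt{D_*}$. By \eqref{gauss}, it has probability at least $1-2\eta$. Up to a term independent of $x$, the function \eqref{ell} at angle $\varphi$ equals
\[
\sin^2\varphi\,\big(\langle Y,h\rangle-|h|^2/2\big)+\sin\varphi\cos\varphi\,\langle Z',h\rangle .
\]
On $\mathcal E$ its derivative in $\varphi$ is at most $5D_*$ in absolute value. So $d_k=\ell_k-\ell_{k-1}$ has oscillation at most $b=16D_*/M\le\frac23$. In particular $\mu_{k-1}\le2\mu_k$.

For the rest of this step, condition on $(Y,Z')\in\mathcal E$. Write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. If $|g|\le1$, then $g\mu_{k-1}=(4f-2)\mu_k$ for some $f$ with values in $[0,1]$. Reversibility and \eqref{mix} give
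\begin{equation}\label{contract}
\big\|(g\mu_{k-1})P_k^N-\mu_{k-1}(g)\,\mu_k\big\|_1\le4\tau_k .
\end{equation}
Take $g=1$ and use $\mu_0=\gamma$. Induction gives
\begin{equation}\label{marginal}
\|\operatorname{Law}(X_k)-\mu_k\|_1\le4\tau\qquad\text{for every }k .
\end{equation}
Thus the distance in part (b) is negligible.

For part (a), telescoping the normalizing constants gives
\[
\log\frac{G_2}{p(Y)}=\sum_{k=1}^M\big(d_k(X_{k-1})-\log\mu_{k-1}(e^{d_k})\big).
\]
Hoeffding's lemma gives $0\le\log\mu_{k-1}(e^{d_k})-\mu_{k-1}(d_k)\le b^2/8$. Put $\bar d_k=d_k-\mu_{k-1}(d_k)$, so that $|\bar d_k|\le b$. For $j<k$, replace the law of $X_{j-1}$ by $\mu_{j-1}$ using \eqref{marginal}, and then apply \eqref{contract} at stage $j$ with $g=\bar d_j/b$. This gives
\[
\big|\E[\bar d_j(X_{j-1})\,\bar d_k(X_{k-1})]\big|\le8\tau b^2 .
\]
It follows that
\[
\E\Big|\log\frac{G_2}{p(Y)}\Big|\le\sqrt M\,b+Mb\sqrt{8\tau}+\frac{Mb^2}8\le\frac\eps5+46D_*\sqrt\tau
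\]
for the $M$ of part (a). Now remove the conditioning. Since $(1-z)_+\le\min\{1,|\log z|\}$,
\begin{equation}\label{lowertail}
\E\big(1-G_2/p(Y)\big)_+\le\eps/5+\text{a negligible term}.
\end{equation}

\emph{Step 3: general $h$.} By Kirszbraun's theorem, the restriction of $h$ to $\Omega_\theta$ has an $L$-Lipschitz extension to $\R^n$. Translate so that the extension vanishes at the origin. Let $\tilde h$ be its composition with the projection onto the ball of radius $\sqrt n+\sqrt{2\Lambda}$. Then $\tilde h\in\mathcal H(L)$, and $\mathcal N=\{h\ne\tilde h\}$ satisfies $\gamma(\mathcal N)\le2\eta$.

Generate the data and run the algorithm for $h$ and for $\tilde h$, using the same random numbers. The two runs coincide unless $X$, $X_0$, or a proposal of the $\tilde h$-run lies in $\mathcal N$. Consider stage $k$ of the $\tilde h$-run, on $\mathcal E$. If it started from $\mu_{k-1}$, every state would have law at most $2\mu_k$. By \eqref{marginal}, it therefore proposes a point of $\mathcal N$ with probability at most $4\tau+2N(\mu_kQ)(\mathcal N)$. Since $\E\mu_kQ=\gamma$, the runs differ with probability at most
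\[
6\eta+M(4\E\tau+4N\eta),
\]
which is negligible. The two laws of $(X,Y)$ are within distance $2\eta$, so part (b) follows.

Let $\tilde p$ be the output density for $\tilde h$. Then $\E(1-\tilde p(Y)/p(Y))_+=\TV(p,\tilde p)\le2\eta$. For $z,z'\ge0$ we have
\begin{equation}\label{product}
(1-zz')_+\le(1-z)_++(1-z')_+ .
\end{equation}
So \eqref{lowertail} holds for $h$ as well. By Proposition~\ref{prop:unbiased},
\[
\E|G_2/p(Y)-1|=2\,\E(1-G_2/p(Y))_+\le2(\eps/5+\eps/4)\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Given $Y$, couple $X_M$ maximally with an exact draw $X^*$ from the law of $X$ given $Y$. Put $S^*=S(X^*,Y)$. Theorem~\ref{thm:main}(b) bounds the probability of disagreement, and \eqref{fisher} gives unbiasedness. Finally, $S^*$ has the law of $\sigma^{-1}\nabla_\theta h(X;\theta)^\top Z$, which gives the moment bound.

For the other two parts, let $\E_\theta$ refer to data drawn from $p(\cdot;\theta)$. At accuracy $\eps'$, unbiasedness and \eqref{product} give
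\begin{equation}\label{joint}
\E_\theta\big|\hat p_T(\theta)/p_T(\theta)-1\big|\le T\eps'\qquad\text{for every }\theta .
\end{equation}

(ii) Put $p^*=\max_\Theta p_T\ge p_T(\theta_0)$. A change of measure and \eqref{joint} give
\[
\E_{\theta_0}\max_{\theta\in\Theta_0}\frac{|\hat p_T(\theta)-p_T(\theta)|}{p^*}
\le\sum_{\theta\in\Theta_0}\E_{\theta_0}\frac{|\hat p_T(\theta)-p_T(\theta)|}{p_T(\theta_0)}
=\sum_{\theta\in\Theta_0}\E_\theta\Big|\frac{\hat p_T(\theta)}{p_T(\theta)}-1\Big|\le\frac\eps4 .
\]
So $\E[(\max_{\Theta_0}p_T-p_T(\hat\theta))/p^*]\le\eps/2$.

It remains to bound the loss due to the net. Put
\[
U_\theta(x_1,\dots,x_T)=\sum_t\frac{|Y_t-h(x_t;\theta)|^2}{2\sigma^2},\qquad F(\theta)=-\log\gamma^{\otimes T}(e^{-U_\theta}).
\]
Then $p_T\propto e^{-F}$. Let $\mu\propto e^{-U_\theta}\gamma^{\otimes T}$. Nonnegativity of relative entropy gives $\mu(U_\theta)\le F(\theta)$. If $\theta'$ is within one mesh width of $\theta$, then $U_{\theta'}-U_\theta\le\kappa\sqrt{2U_\theta}+\kappa^2/2$, where $\kappa=c\eps/\sqrt{TD}$. Jensen's inequality gives
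\[
F(\theta')-F(\theta)\le\kappa\sqrt{2F(\theta)}+\kappa^2/2 .
\]
We apply this at an exact maximizer $\theta$, where $F(\theta)\le F(\theta_0)$.

Write $Y_t=h(X^{(t)};\theta_0)+\sigma Z^{(t)}$. With probability at least $1-T\eta\ge1-\eps/4$, all the seeds $X^{(t)}$ lie in $\Omega_{\theta_0}$. The set $\Omega_{\theta_0}\cap\{|x|\le2\sqrt n\}$ has measure at least $\frac12$. Restricting each integral to it, and using $L\le\sigma$, we get on this event
\[
F(\theta_0)\le\sum_t\Big(\log2+\tfrac12\big(|Z^{(t)}|+|X^{(t)}|+2\sqrt n\big)^2\Big).
\]
The right side has mean at most $CTD$. Hence $\E[1-\max_{\Theta_0}p_T/p^*]\le\eps/4+Cc\eps\le\eps/2$ for small $c$.

(iii) Write $\pi_Y$ for the posterior. The measure $\hat\pi$ is the normalization of $(\hat p_T/p_T)\pi_Y$, so
\[
\TV(\hat\pi,\pi_Y)\le\int|\hat p_T/p_T-1|\,d\pi_Y .
\]
The expectation of the right side is the $\pi$-average of the left side of \eqref{joint}.
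\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $u(x)=x/\max\{|x|,\sqrt n/2\}$ and $\Phi(x)=u(x)^{\otimes k}$. The map $u$ takes values in the unit ball and is $2/\sqrt n$-Lipschitz. Let $A_0,A_1$ be independent $m\times n^k$ matrices of standard Gaussian entries, and set
\[
h(x;\theta)=A_\theta\Phi(x).
\]

\emph{Step 1: the simulator is Lipschitz.} The injective norm of a tensor is its largest inner product with a tensor product of unit vectors. For a standard Gaussian tensor of format $n_1\times\dots\times n_j$, its mean is at most $\sum_i\sqrt{n_i}$. This follows from the Sudakov--Fernique inequality, because unit vectors satisfy
\[
|v_1\otimes\dots\otimes v_j-w_1\otimes\dots\otimes w_j|^2=2-2\prod_i\langle v_i,w_i\rangle\le\sum_i|v_i-w_i|^2 .
\]
So the injective norm of $A_\theta$ has mean at most $\sqrt m+k\sqrt n$. By telescoping the tensor power, the Lipschitz constant of $h(\cdot;\theta)$ is at most $2k/\sqrt n$ times this norm. By Markov's inequality, for $C_2$ large in terms of $C_1$, both maps are $C_2k^2$-Lipschitz with probability at least $0.99$.

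\emph{Step 2: the MLE succeeds.} Consider the test that answers $0$ exactly when $Y$ is within distance $1.1\sqrt m$ of the image of $h(\cdot;0)$. Under $\theta=0$ it is correct if $|Z|\le1.1\sqrt m$.

Under $\theta=1$, the vector $Y$ is independent of $A_0$. Given $|X|\ge\sqrt n/2$, it has law $N(0,2I_m)$. Its distance from the image is at least
\[
|Y|-\sup_x\big\langle Y/|Y|,A_0\Phi(x)\big\rangle .
\]
The supremum is nonnegative, and has mean at most $k\sqrt n$ by Step 1. So it exceeds $0.1\sqrt m$ with probability at most $10/\sqrt{C_1}$. If it does not, and $|Y|\ge1.3\sqrt m$, the test is correct.

For large $C_1$ and $n_0$, the error probability averaged over $(A_0,A_1)$ is therefore at most $10^{-4}$. With probability at least $0.99$ over the matrices, it is at most $0.01$. The MLE is the Bayes test for uniform $\theta$, so it does at least as well.

\emph{Step 3: few calls do not help.} Let $q\ge1$ be the number of calls; the case $q=0$ is immediate by symmetry. Let $\mathbb P_\theta$ be the law of everything the algorithm sees, with the matrices random. Let $\mathbb P_*$ be this law when $Y\sim N(0,2I_m)$ is independent of the matrices. We show that $\TV(\mathbb P_0,\mathbb P_*)\le0.05$. The same bound for $\mathbb P_1$ follows by symmetry.

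At a cost of $P(|X|<\sqrt n/2)\le0.01$, replace $\Phi(X)$ by $\phi=U^{\otimes k}$, where $U$ is uniform on the unit sphere. Under $\mathbb P_*$, include $\phi$ as an independent variable. With $U'$ an independent copy of $U$,
\[
\lambda:=\|\E\,\phi\phi^\top\|\le\big(\E\langle U,U'\rangle^{2k}\big)^{1/2}\le\big((2k-1)!!/n^k\big)^{1/2}\le(k/n)^{k/2}.
\]

Condition on $A_1$ and on the algorithm's random numbers. By orthogonalization and padding, we may assume that it adaptively chooses orthonormal vectors $v_1,\dots,v_q$ and receives $g_i=A_0v_i$. Under $\mathbb P_*$, each $g_i$ is conditionally standard Gaussian. Put
\[
c_i=\langle v_i,\phi\rangle,\qquad s_i=2-\sum_{j<i}c_j^2\ge1+c_i^2,\qquad R_i=Y-\sum_{j<i}c_jg_j .
\]
The pair $(\phi,Y)$ has the same law under $\mathbb P_0$ and $\mathbb P_*$. Under $\mathbb P_0$, Gaussian conditioning shows that, given $\phi$, $Y$ and the earlier answers,
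\[
g_i\sim N\big(c_iR_i/s_i,\ (1-c_i^2/s_i)I_m\big).
\]
Since $c_i^2/s_i\le\frac12$, the relative entropy of $N(0,I_m)$ with respect to this law is at most
\[
c_i^2(m+|R_i|^2)\le c_i^2\Big(m+2|Y|^2+2\sum_{j<i}|g_j|^2\Big).
\]
Under $\mathbb P_*$, the vector $\phi$ is independent of all that the algorithm sees, so $c_i^2$ has conditional mean at most $\lambda$. By the chain rule, the total relative entropy is at most
\[
q\lambda(5m+2qm)\le7q^2m\lambda\le7/2500 .
\]
Pinsker's inequality gives $\TV(\mathbb P_0,\mathbb P_*)\le0.01+0.04$.

The algorithm therefore succeeds with probability at most $0.55$ on average over the matrices. The conclusions of Steps 1 and 2 hold together with probability at least $0.98$. Since $0.55/0.98<0.6$, some pair of matrices satisfying both makes the algorithm err with probability at least $0.4$.
\end{proof}

\end{document}
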